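# When Prototype-Based Networks Must Repeat Their Components: A Dimension-Free Bound for Margin-Trained Gaussian RBF Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-by-Components (CBC) networks are RBF classifiers whose weights are probabilities. When many components are trained, they tend to end up at the same few points. We show that the training objective itself can force this collapse. We study shallow Gaussian CBCs with unclipped components, a fixed number of classes, and temperatures bounded from below. They are trained with the margin loss on $N$ samples from any density on the unit ball. With high probability, every stationary point that meets two conditions uses only $(\log N)^{O(1/\tau)}$ distinct components, regardless of the input dimension and of how many components were trained. The conditions are that every used weight would lower the linearized loss at rate at least $\tau$ if it could grow, and that test scores do not concentrate at the kinks of the loss. The first is automatic if an $\ell_1$ penalty replaces the probability constraint, and the second is automatic if the margins are slightly randomized. We also prove that an exponent of order $1/\tau$ is necessary, even for global minimizers.

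## 1 Motivation and Context

A prototype-based network explains a decision by comparing the input with learned patterns, so its explanations are only as varied as these patterns. In CBC (Saralajew et al., 2019), the patterns are called components, and a class collects evidence from their presence or absence. Saralajew, Rana, Villmann, and Shaker (2024) recast CBC as an RBF classifier with one probability vector of weights per class. This constraint is what makes the weights interpretable.

They also report that large shallow models waste capacity because components coincide, and they leave the prevention of this effect as an open problem. The right remedy depends on the cause. If the optimizer is at fault, better initialization may suffice. If the objective is at fault, a better optimizer cannot help.

Existing theory does not decide between the two. Convexity gives some optimum with about $N$ components, which is no restriction in practice. Much smaller bounds are known for Gaussian mixtures, but they are designed for low dimension, whereas prototypes are images.

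We make the following contributions for shallow Gaussian CBCs with bounded inputs and unclipped components:

1. We bound the number of distinct components by a power of $\log N$ in which **neither the exponent nor the constant depends on the input dimension**. The bound holds simultaneously for all stationary points of the margin loss that satisfy conditions (H1) and (H2) below. All other used components are exact copies.
2. For $\ell_1$-penalized RBF classifiers with randomized margins, we obtain this bound with no condition on the stationary point.
3. For smoothed data in dimension $n\le N^{1/3}$, we replace (H2) by the requirement that every class is clearly predicted somewhere. This costs a factor $n$.
4. We show that the exponent has the optimal order in $\tau$.

Section 2 reviews earlier work, and Section 3 states the results. Sections 4 and 5 discuss their scope. The appendices contain the proofs.

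## 2 Review of Collapse and Sparsity Results

**Collapse in prototype-based networks.** Redundant prototypes also occur in self-supervised learning (Govindarajan et al., 2024). Arteaga et al. (2025) trace them empirically to the joint training of encoder and prototypes. The mechanism studied here needs no encoder.

**Bounds on the number of atoms.** Polyanskiy and Wu (2020) discovered that the nonparametric maximum likelihood estimator of a one-dimensional Gaussian mixture has few atoms, and called this self-regularization. Polyanskiy and Sellke (2025) showed that the underlying deterministic bound fails in dimension $n\ge2$. The closest results to ours are those of Han, Shen, and Wu (2026), who establish self-regularization in higher dimensions for means in a bounded cube, and of Jiang (2026), who treats a randomly reweighted likelihood.

| Work | Model | Solutions covered | Distinct atoms |
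|---|---|---|---|
| Lindsay (1983); Rosset et al. (2007) | mixtures; $\ell_1$ models with one output | some global optimum | at most $N+1$ |
| Polyanskiy and Wu (2020) | Gaussian mixture, $n=1$ | global optimum | $O(\log N)$ |
| Jiang (2026) | reweighted Gaussian mixture | global optimum | $O((\log N/\log\log N)^n+\log N)$ |
| Theorem 1 | Gaussian CBC | all stationary points with (H1), (H2) | $O((\log N)^{q+1})$, $q$ independent of $n$ |

A bound with exponent $n$ exceeds $N$ already for $n=\log N$. We know of no earlier polylogarithmic bound that is uniform in the dimension. Our theorem does not imply the mixture results, since the loss differs and our data radius is comparable to the kernel width.

**Origin of the tools.** For a finite dictionary, linear programming ties the number of active features to the number of samples on the margin (e.g., Zhu et al., 2003). Lemma 5 extends this relation to moving components and nonoptimal stationary points, using a dimension count in the spirit of Sontag (1997). That centers split only along directions of large variance is familiar from deterministic annealing (Rose et al., 1990), and Lemma 6 exploits this through a Lyapunov–Schmidt reduction.

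We also use moment matching (Ghosal and van der Vaart, 2001), compression (Littlestone and Warmuth, 1986), and stability (Bousquet and Elisseeff, 2002). Our lower bound combines a spherical optimum, as in Polyanskiy and Sellke (2025), with the counting argument for spherical designs (Delsarte et al., 1977).

## 3 Collapse in Classification-by-Components Networks

**Review of the CBC method.** Inputs lie in the unit ball $\mathbb B\subset\mathbb R^n$, and there are $C\ge2$ classes and $K$ components. Component $k$ has a center $w_k\in\mathbb R^n$, a temperature $\sigma_k=1/\kappa_k$, and the detection probability
$$d_k(x)=\exp(-\kappa_k\|x-w_k\|^2).$$
The temperatures are trained in a closed interval with left endpoint $\sigma_0>0$. This interval may be unbounded or a single point.

Class $c$ has a probability vector $(v^+_{ck},v^-_{ck})_{k\le K}$ of positive and negative reasoning probabilities. Its output is
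$$p_c(x)=\sum_k v^+_{ck}d_k(x)+v^-_{ck}(1-d_k(x))=p^0_c+\sum_k\alpha_{ck}d_k(x),$$
where $\alpha_{ck}=v^+_{ck}-v^-_{ck}$ and $p^0_c\in[0,1]$. A component is *used* if $\alpha_k=(\alpha_{ck})_c\neq0$. The *number of distinct components* is the number of different pairs $(w_k,\sigma_k)$ among the used components.

A sample is a triple $\xi=(x,y,\boldsymbol\gamma)$ with label $y$ and margins $\boldsymbol\gamma\in[0,1]^C$, where $\gamma_y=0$. Its loss is
$$\ell(p,\xi)=\max_c\,(p_c-p_y+\gamma_c).$$
The *standard margin loss* of CBC has one fixed value $\gamma_c=\gamma$ for all $c\ne y$. Training minimizes $\frac1N\sum_i\ell(p(x_i),\xi_i)$.

Throughout, the samples are independent draws from a distribution $P$ whose input marginal has a density. No bound on this density is needed.

**Stationary networks.** Let $\lambda_i$ be a negative subgradient of $\ell(\cdot,\xi_i)$ at $p(x_i)$. It is a convex combination of the vectors $e_{y_i}-e_c$ over the maximizing classes $c$, so $\|\lambda_i\|_\infty\le1$. Put
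$$F_c(w,\kappa)=\frac1N\sum_i\lambda_{ic}\,e^{-\kappa\|x_i-w\|^2}.$$
A network is *stationary* if there are such $\lambda_i$ and numbers $\tau_c^\pm$ for which every component satisfies:

- **(S1)** $\sum_c\alpha_{ck}\nabla_wF_c(w_k,\kappa_k)=0$.
- **(S2)** $\sum_c\alpha_{ck}\partial_\kappa F_c(w_k,\kappa_k)=0$, or $\sigma_k$ is an endpoint of its interval.
- **(S3)** $\pm F_c(w_k,\kappa_k)=\tau_c^\pm$ whenever $\pm\alpha_{ck}>0$.

These are the usual first-order conditions. Indeed, the derivatives of the linearized loss in $v^+_{ck}$ and $v^-_{ck}$ are $-F_c$ and $F_c-\frac1N\sum_i\lambda_{ic}$. They must agree on the support of the probability vector, which gives (S3). Thus all local minima and all constrained Clarke critical points are stationary.

**The two conditions.** The number $\tau_c^\pm$ is the rate at which the linearized loss would fall if a used weight could grow in magnitude, with everything else fixed. It measures what the interpretability constraint costs. The first condition concerns at most $2C$ numbers, however large $K$ is:

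- **(H1)** Every $\tau_c^\pm$ that occurs in (S3) is at least $\tau$.

The *slack* $\rho(p,\xi)$ is the difference between the largest and the second largest of the numbers $p_c+\gamma_c$. A sample with zero slack is called *tied*, and it sits at a kink of the loss. The second condition holds if the slack of a fresh sample has density at most $A$:

- **(H2)** $P\{\rho(p(x),\xi)\le\delta\}\le A\delta$ for all $\delta>0$.

**The proven collapse.** Fix $\tau\in(0,1]$ and set
$$q=\Big\lfloor\frac{32}{\sigma_0\tau}\Big\rfloor+C+1.$$

**Theorem 1.** *There is a constant $C_0$, depending only on $C$, $\sigma_0$, and $\tau$, with the following property. Let $n$ and $P$ be arbitrary, and let $1\le A\le N^{1/3}$. With probability at least $1-C_0/N$, every stationary network with any number of components that satisfies (H1) and (H2) has at most*
$$C_0\,A\,(\log N)^{q+1}$$
*distinct components.*

The dimension may exceed $N$ by any amount. For data in a ball of radius $R$, replace $\sigma_0$ by $\sigma_0/R^2$. Keeping this ratio fixed matches the practice of choosing the temperature in proportion to typical squared distances. Both conditions can be built into the objective.

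**Corollary 2.** *(a) Suppose that the margins $\gamma_c$, $c\ne y$, are drawn independently of each other and of the input, uniformly from an interval of length $\Delta\ge C^2N^{-1/3}$. Then every network satisfies (H2) with $A=C^2/\Delta$.*

*(b) Theorem 1 also holds for RBF classifiers $p=\sum_k\alpha_kd_k$ with unconstrained weights and the penalty $\tau\sum_k\|\alpha_k\|_1$. There, (H1) is automatic.*

*Hence, with both modifications and with probability at least $1-C_0/N$, every stationary point has $O(\Delta^{-1}(\log N)^{q+1})$ distinct components.*

**The collapse on smoothed data.** For the unmodified loss, a very small amount of input noise can take the place of (H2).

**Theorem 3.** *Use the standard margin loss, fix $\eta>0$, and let $n\le N^{1/3}$. Suppose that $x=\bar x+\varsigma\upsilon$, where $\varsigma\ge1/N$, $\|\bar x\|\le1-\varsigma$, and $\upsilon$ is uniform on $\mathbb B$ and independent of $(\bar x,y)$. There is a constant $C_0=C_0(C,\sigma_0,\tau,\eta)$ such that the following holds with probability at least $1-C_0/N$. If a stationary network satisfies (H1) and predicts each class somewhere in $\mathbb B$ with probability gap at least $\eta$, then it has at most $C_0\,n(\log N)^q$ distinct components.*

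**The optimality of the exponent.** The dependence on $\tau$ is not an artifact of the proof.

**Theorem 4.** *Let $C=2$, fix all temperatures at $1$, and use the standard margin loss with $\gamma=0.3$. There are absolute constants $c_*>0$ and $n_0$ such that, for each $n\ge n_0$, some distribution with a density on $\mathbb B\subset\mathbb R^n$ has the following property. With probability tending to one as $N\to\infty$, the training loss attains its minimum for every $K>N$, and every global minimizer*

- *is stationary and satisfies (H1) with $\tau=c_*/n$ and (H2) with $A=100$;*
- *has at least $c_n(\log N/\log\log N)^{n-1}$ distinct components, where $c_n>0$ depends only on $n$.*

In this setting, the best exponent in Theorem 1 therefore lies between $c_*/\tau-1$ and $32/\tau+4$.

**Final remarks.** The proof of Theorem 1 has three parts. First, each distinct component imposes an equation (S3), and only tied samples provide free multipliers to solve these equations. Second, (H1) acts as a weight decay on the centers. It dominates in all but $O(1/\tau)$ directions, so the centers lie on analytic manifolds of bounded dimension. Third, the network can then be reconstructed from a short description by a strongly convex problem that barely depends on any one sample. Such a network cannot place many training samples exactly at a kink.

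## 4 Discussion and Limitations

When $K$ exceeds the bound, any method that reaches a stationary point satisfying (H1) and (H2) returns repeated or unused components. This includes exact global optimization. In this regime, a remedy must change the model or the objective, or stop short of stationarity.

The results are asymptotic. Their constants are too large to predict the number of components on MNIST, and we have not measured (H1) or (H2) on trained models. The theorems concern exact stationary points, squared Euclidean distances, and one reasoning vector per class. They do not cover actively clipped centers, tangent distances, the robust loss, or a trained backbone, all of which appear in the experiments of Saralajew et al. (2024).

## 5 Conclusion and Outlook

Under (H1) and (H2), a stationary shallow Gaussian CBC has polylogarithmically many distinct components. The exponent is controlled by the cost of the interpretability constraint, uniformly in the input dimension, and its worst-case order is $1/\tau$. It remains open whether Theorem 3 needs the factor $n$, and whether smooth losses obey a dimension-free bound.

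## A Derivation of the Upper Bounds

Constants in $O(\cdot)$ depend only on $C$, $\kappa_0=1/\sigma_0$, and $\tau$, and in A.5 also on $\eta$. By enlarging $C_0$, we may assume that $N$ exceeds any such constant.

Consider a stationary network with (H1), and let $k$ run over its used components. Define
$$\beta_k=\frac{\alpha_k}{\|\alpha_k\|_1},\qquad u_k=\frac1N\sum_i\langle\lambda_i,\beta_k\rangle d_k(x_i).$$
We have $|\langle\lambda_i,\beta_k\rangle|\le1$. By (S3), $u_k$ is an average of numbers $\tau_c^\pm$. Hence $\tau\le u_k\le1$, and (S1) becomes
$$w_k=\sum_i\pi_{ki}x_i,\qquad \pi_{ki}=\frac{\langle\lambda_i,\beta_k\rangle d_k(x_i)}{Nu_k}.\tag{1}$$
In particular, $\|w_k\|\le1/\tau$.

### A.1 Distinct components require tied samples

We use the o-minimality of the real exponential field (Wilkie, 1996) through the following standard facts (van den Dries, 1998):

- A definable set is either Lebesgue null or has nonempty interior.
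- Witnesses for a definable condition can be selected definably, and a definable map on an open set is $C^1$ on some open ball.
- Definable maps do not increase dimension. A definable family with base of dimension at most $a$ and fibers of dimension at most $b$ has dimension at most $a+b$.

**Lemma 5.** *For almost every $\mathbf x=(x_1,\dots,x_N)$, the following holds for all labels and margins. If a stationary network with (H1) has $s$ tied samples, and $m=C(s+2)+1$ satisfies $5C^2m^2\le\tau N$, then it has fewer than $m$ distinct components.*

*Proof.* Suppose that there are $m$ distinct used components, numbered $1,\dots,m$. Record the set of tied samples, the vectors $\lambda_i\in\{e_c-e_{c'}\}$ of the other samples, the signs $\epsilon_{ck}$ of $\beta_{ck}$, and which temperatures equal which endpoint. There are finitely many such patterns, so we fix one.

Collect the $\lambda_i$ of the tied samples and the numbers $\tau_c^\pm$ in a vector $\theta\in\mathbb R^{m-1}$. Let $X$ be the set of all $\mathbf x$ for which there exist $\theta$ and $(\beta_k,w_k,\kappa_k)_{k\le m}$ of this pattern that satisfy (S1)–(S3) and (H1), with distinct $(w_k,\kappa_k)$, $\|\beta_k\|_1=1$, and $\|\lambda_i\|_\infty\le1$. The set $X$ is definable. Assume that it is not null. Then all these quantities can be chosen as $C^1$ functions of $\mathbf x$ on an open ball.

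**A linear relation.** Define
$$H_k=\sum_{c:\,\epsilon_{ck}\ne0}\beta_{ck}\big(F_c(w_k,\kappa_k)-\epsilon_{ck}\tau_c^{\epsilon_{ck}}\big).$$
By (S3), $H_k$ and its partial derivatives in $\beta_k$ vanish along the selection. By (S1), so does its partial derivative in $w_k$. By (S2), either its partial derivative in $\kappa_k$ vanishes or $\kappa_k$ is constant. The chain rule gives
$$\partial_{\mathbf x}H_k=-\partial_\theta H_k\,D\theta.$$
These $m$ vectors lie in the row space of $D\theta$, which has dimension at most $m-1$. At every point of the ball, there is thus a vector $\mu\ne0$ with
$$\sum_{k\le m}\mu_k\langle\lambda_i,\beta_k\rangle\nabla d_k(x_i)=0\qquad\text{for all }i.$$

Choose $k$ with $\mu_k\ne0$. Since $u_k\ge\tau$, at least $\tau N$ samples have $\langle\lambda_i,\beta_k\rangle\ne0$. Among them, a set $B$ of at least $(\tau N-s)/C^2>4m^2$ untied samples share one value $\lambda_i=e$. All samples in $B$ are critical points of
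$$g=\sum_{l\le m}\mu_l\langle e,\beta_l\rangle d_l .$$
Distinct Gaussians are linearly independent, so $g\not\equiv0$. As $g$ is analytic and vanishes at infinity, its critical set has dimension at most $n-1$.

**A dimension count.** Let $r\le m$ be the rank of $w_1,\dots,w_m$, and choose $r$ linearly independent centers. By (1), the corresponding rows of $(\pi_{ki})$ are linearly independent. They contain an invertible $r\times r$ block, with column set $J$. Solving (1) for $(x_i)_{i\in J}$ expresses $\mathbf x$ as a definable function of the following data:

| Data | Dimension at most |
|---|---|
| the centers, which have rank $r$ | $rn+rm$ |
| the entries of the block | $r^2$ |
| $\theta$ and $(\beta_k,\kappa_k,u_k,\mu_k)_{k\le m}$ | $(C+4)m$ |
| the samples outside $J$, where those in $B$ are critical for $g$ | $n(N-r)-(\lvert B\rvert-r)$ |

The terms $rn$ cancel. Since $C+5\le2m$, the total is at most
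$$nN-|B|+2m^2+(C+5)m\le nN-|B|+4m^2<nN.$$
Only finitely many discrete choices were made. Hence finitely many sets of dimension less than $nN$ cover an open ball in $\mathbb R^{nN}$, which is impossible. ∎

### A.2 The centers lie on low-dimensional manifolds

Set $\zeta=\tau/(32\kappa_0)$. Let $U$ be spanned by the eigenvectors of $\Sigma=\mathbb E\,xx^{\mathsf T}$ with eigenvalues above $\zeta$, and let $\Pi$ be the projection onto $U^\perp$. Since $\operatorname{tr}\Sigma\le1$, we have $\dim U\le1/\zeta$.

Call an index set $I\subseteq[N]$ *good* if
$$\frac1N\sum_{i\in I}\langle x_i,z\rangle^2\le2\zeta\|z\|^2\qquad\text{for all }z\in U^\perp.\tag{2}$$
Subsets of good sets are good. The empirical second-moment matrix satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/N$. Therefore $[N]$ is good with probability at least $1-1/(\zeta^2N)$.

For $t=(a,b,\kappa)\in U\times\mathbb R^C\times\mathbb R$ and $z\in U^\perp$, put
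$$\phi(x;t,z)=b\,\exp\big(2\kappa\langle x,a+z\rangle-\kappa\|x\|^2\big).$$
Write $w_k=a_k+z_k$ with $z_k=\Pi w_k$, and define
$$b_k=\beta_ke^{-\kappa_k\|w_k\|^2}/u_k,\qquad t_k=(a_k,b_k,\kappa_k),\qquad\omega_k=\|\alpha_k\|_1u_k.$$
Then $\phi(x;t_k,z_k)=\beta_kd_k(x)/u_k$, which gives
$$p=p^0+\sum_k\omega_k\phi(\cdot\,;t_k,z_k),\qquad\sum_k\omega_k\le C,\qquad\|\phi(x;t_k,z_k)\|_1\le\frac1\tau.\tag{3}$$
All $t_k$ lie in the set $\Theta=\{\|a\|\le1/\tau,\ \|b\|_1\le1/\tau,\ 0<\kappa\le\kappa_0\}$, which has dimension at most $q$. Projecting (1) onto $U^\perp$ yields
$$z_k=G_{t_k}(z_k),\qquad G_t(z)=\frac1N\sum_i\langle\lambda_i,\phi(x_i;t,z)\rangle\,\Pi x_i.\tag{4}$$
For functions, we write $\|p\|_{\mathbb B}=\sup_{x\in\mathbb B}\|p(x)\|_1$.

**Lemma 6.** *Let $[N]$ be good and $0<\varepsilon<1/2$. For every stationary network with (H1), the weights $\omega_k$ in (3) can be replaced by nonnegative weights with the same sum, of which only $O(\log^q(1/\varepsilon))$ are nonzero, such that $p$ changes by at most $\varepsilon$ in $\|\cdot\|_{\mathbb B}$.*

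*Proof.* We solve (4) locally, show that the local solution contains all nearby components, and then match moments.

**Local solution.** Extend $\phi$ and $G$ holomorphically to complex $(t,z)$. Within distance $1$ of $\Theta$ and of $\{\|z\|\le1/\tau\}$, the map $\phi$ is $L$-Lipschitz in each of $t$ and $z$, uniformly in $x\in\mathbb B$. Here $1\le L=O(1)$.

Put $r=\min\{1,\kappa_0,1/(2L\tau)\}$ and $r'=r/(2L)$. If $\|t-t_k\|\le r'$ and $\|z-z_k\|\le r$, then $\|\phi\|_1\le2/\tau$ and $|\kappa|\le2\kappa_0$. Moreover,
$$D_zG_t=\frac{2\kappa}N\sum_i\langle\lambda_i,\phi(x_i;t,z)\rangle\,\Pi x_i(\Pi x_i)^{\mathsf T}.$$
By (2) and the Cauchy–Schwarz inequality,
$$\|D_zG_t\|\le4\kappa_0\cdot\frac2\tau\cdot2\zeta=\frac12.\tag{5}$$
Also, $\|G_t(z_k)-z_k\|\le Lr'=r/2$. Thus $G_t$ is a contraction of the closed $r$-ball around $z_k$. Its fixed point $z_k(t)$ is a uniform limit of iterates, so it is holomorphic for $\|t-t_k\|<r'$ and real for real $t$.

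**Uniqueness.** Let $l$ be another component with $\|t_l-t_k\|<r'$. Both $z_l$ and $z_k(t_l)$ are real fixed points of $G_{t_l}$, and $\|\phi(x;t_l,\cdot)\|_1\le2/\tau$ at both. This norm is convex in $z$, so (5) holds on the segment between them. It follows that $z_l=z_k(t_l)$.

**Moment matching.** Divide the components into $O(1)$ groups such that the parameters $t_l$ in each group lie within $r'/2$ of those of one member $k$. For each $x\in\mathbb B$, the function $t\mapsto\phi(x;t,z_k(t))$ is holomorphic and bounded by $2/\tau$ on the $r'$-ball. By Cauchy's estimate on complex lines, its Taylor polynomial of degree $j$ has error at most $2^{1-j}/\tau$ on the ball of half the radius.

Within each group, Carathéodory's theorem gives nonnegative weights with the same moments in $t$ of degrees $0,\dots,j$, of which at most $(j+1)^q$ are nonzero. These weights do not depend on $x$. The output changes by at most $4C\,2^{-j}/\tau$, so $j=O(\log(1/\varepsilon))$ suffices. ∎

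### A.3 A stable reconstruction from a short description

Storing the remaining vectors $z_k$ would cost a factor $n$. We instead recover them from the training set.

**Lemma 7.** *There are an integer $T$ with $\log N\le T=O(\log^{q+1}N)$, a constant $1\le C_1=O(1)$, and a nonrandom set $\mathcal M$ of size at most $e^T$ with the following properties. For each $M\in\mathcal M$ and each $B\subseteq[N]$ of size $T$, there is a function $p_{M,B}$ that depends only on the samples outside $B$. If $[N]$ is good, every stationary network with (H1) has one $M$ such that*
$$\|p-p_{M,B}\|_{\mathbb B}\le C_1T/N\qquad\text{for all such }B.$$

*Proof.* **The descriptions.** Let $D=O(\log^qN)$ be the bound of Lemma 6 for $\varepsilon=N^{-2}$. A description $M$ consists of a vector $p^0$ and at most $D$ pairs $(\omega_k,t_k)$. We take $p^0$ and the $t_k$ from fixed $N^{-3}$-nets of $[0,1]^C$ and $\Theta$. The $\omega_k$ are positive multiples of $N^{-3}$ with sum at most $C+1$.

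We keep only those descriptions for which all the compact convex sets
$$Z_k=\{z\in U^\perp:\ \|z\|\le1/\tau,\ \|\phi(\cdot\,;t_k,z)\|_{\mathbb B}\le2/\tau\}$$
are nonempty. Then $\log|\mathcal M|=O(D\log N)$.

**The reconstruction.** For $\mathbf z\in\prod_kZ_k$, define
$$p_{\mathbf z}=p^0+\sum_k\omega_k\phi(\cdot\,;t_k,z_k),\qquad\|\mathbf z\|_*^2=\sum_k\omega_k\kappa_k\|z_k\|^2,$$
$$\Phi_I(\mathbf z)=\frac1N\sum_{i\in I}\ell(p_{\mathbf z}(x_i),\xi_i)+\|\mathbf z\|_*^2.$$

Let $I$ be good. For any vectors $\lambda_i'$ with $\|\lambda'_i\|_\infty\le1$, the Hessian of $\frac1N\sum_{i\in I}\langle\lambda'_i,p_{\mathbf z}(x_i)\rangle$ is block diagonal. By (2), its $k$-th block has norm at most
$$4\omega_k\kappa_k^2\cdot\frac2\tau\cdot2\zeta\le\frac{\omega_k\kappa_k}2.\tag{6}$$
The loss is a maximum of affine functions with such slopes. Hence $\Phi_I-\frac12\|\cdot\|_*^2$ is convex. The minimizer $\mathbf z_I$ is therefore unique and continuous in the samples, and
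$$\Phi_I(\mathbf z)\ge\Phi_I(\mathbf z_I)+\tfrac12\|\mathbf z-\mathbf z_I\|_*^2.\tag{7}$$
Set $p_{M,B}=p_{\mathbf z_I}$ if $I=[N]\setminus B$ is good, and $p_{M,B}=0$ otherwise.

**Stability.** By the Cauchy–Schwarz inequality,
$$\|p_{\mathbf z}-p_{\mathbf z'}\|_{\mathbb B}\le L_1\|\mathbf z-\mathbf z'\|_*,\qquad L_1=\tfrac4\tau\sqrt{(C+1)\kappa_0}.\tag{8}$$
The loss is $1$-Lipschitz in $\|\cdot\|_1$, so $\Phi_{[N]}-\Phi_{[N]\setminus B}$ is $(L_1T/N)$-Lipschitz. Adding the two instances of (7) gives
$$\|\mathbf z_{[N]}-\mathbf z_{[N]\setminus B}\|_*\le L_1T/N.\tag{9}$$

**Accuracy.** Given a stationary network $p$, apply Lemma 6 and round the remaining weights, the $t_k$, and $p^0$ to a description $M$. Let $\bar{\mathbf z}$ consist of the true vectors $z_k$ of the remaining components. For large $N$, it is feasible by (3), and $\|p-p_{\bar{\mathbf z}}\|_{\mathbb B}=O(N^{-2})$.

Using the multipliers $\lambda_i$ of the original network, define
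$$\Psi(\mathbf z)=\frac1N\sum_i\Big[\ell(p(x_i),\xi_i)-\langle\lambda_i,p_{\mathbf z}(x_i)-p(x_i)\rangle\Big]+\|\mathbf z\|_*^2.$$
The subgradient inequality gives $\Psi\le\Phi_{[N]}$, and the two differ by $O(N^{-2})$ at $\bar{\mathbf z}$. By (6), $\Psi$ is convex. Its gradient in the $k$-th block at $\bar{\mathbf z}$ is
$$2\omega_k\kappa_k\big(\bar z_k-G_{t_k}(\bar z_k)\big).$$
This has norm $O(\omega_kN^{-3})$, because (4) held exactly before rounding. The sets $Z_k$ have diameter at most $2/\tau$, so every feasible $\mathbf z$ satisfies
$$\Phi_{[N]}(\mathbf z)\ge\Psi(\mathbf z)\ge\Psi(\bar{\mathbf z})-O(N^{-3})\ge\Phi_{[N]}(\bar{\mathbf z})-O(N^{-2}).$$
Now (7) gives $\|\bar{\mathbf z}-\mathbf z_{[N]}\|_*=O(1/N)$. Together with (8) and (9), this proves the lemma. ∎

### A.4 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Put $\delta=C_1T/N$ and
$$S_{M,B}=\{\xi:\rho(p_{M,B}(x),\xi)\le2\delta\}.$$
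Let $W$ count the pairs $(M,B)$ for which $P(S_{M,B})\le4A\delta$ and $\xi_i\in S_{M,B}$ for all $i\in B$. The set $S_{M,B}$ is independent of the samples in $B$. Consequently,
$$\mathbb EW\le e^T\binom NT(4A\delta)^T\le(4e^2AC_1)^T.$$
With probability $1-O(1/N)$, the set $[N]$ is good, the conclusion of Lemma 5 holds, and $W\le(4e^3AC_1)^T$.

On this event, consider a stationary network with (H1), (H2), and $s\ge T$ tied samples. Take its description $M$ from Lemma 7. The slack is $2$-Lipschitz in $p$. For every $B$, the set $S_{M,B}$ therefore contains all tied samples and is contained in $\{\rho(p(x),\xi)\le4\delta\}$. By (H2), its probability is at most $4A\delta$.

Thus every set $B$ of $T$ tied samples contributes to $W$, and
$$(s/T)^T\le\binom sT\le W\le(4e^3AC_1)^T.$$
It follows that $s\le4e^3AC_1T$, which is also true if $s<T$. Since $A\le N^{1/3}$, Lemma 5 applies for large $N$. It gives at most $C(s+2)=O(A\log^{q+1}N)$ distinct components. ∎

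*Proof of Corollary 2.* (a) If the slack is at most $\delta$, then $|p_c+\gamma_c-p_{c'}-\gamma_{c'}|\le\delta$ for some pair $c\ne c'$. At least one of these two margins is random. Given all other variables, the event has probability at most $2\delta/\Delta$. Summing over the pairs gives the claim.

(b) Stationarity of the penalized loss gives (S1)–(S3) with $\tau_c^\pm=\tau$. Beyond these conditions, we used the probability constraint only through $p^0\in[0,1]^C$ and $\sum_k\omega_k\le C$. Now $p^0=0$, and
$$\sum_k\omega_k=\frac1N\sum_i\langle\lambda_i,p(x_i)\rangle\le1,$$
because every maximizing class $c$ satisfies $p_y-p_c\le\gamma_c\le1$. ∎

### A.5 Proof of Theorem 3

**Small slack is unlikely.** We use the following consequence of Cartan's lower bound (Levin, 1996, Lecture 11). If $h$ is holomorphic and bounded by $H$ on $|t|\le11$, and $|h(0)|\ge\eta$, then $\{t\in[0,2]:|h(t)|\le\varepsilon\}$ has length at most $C'\varepsilon^a$. The constants $C',a>0$ depend only on $H$ and $\eta$.

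Fix a network that predicts each class somewhere with gap at least $\eta$. Condition on $(\bar x,y)$, and for $c\ne c'$ let $g=p_c+\gamma_c-p_{c'}-\gamma_{c'}$. The difference $p_c-p_{c'}$ takes values of at least $\eta$ and of at most $-\eta$. Hence $|g(x_0)|\ge\eta$ for some $x_0\in\mathbb B$. On every ray from $x_0$, the cited bound applies with $H=O(1)$.

Given its ray, the input $x$ has density proportional to $t^{n-1}$ on a segment in the ball of radius $\varsigma$ around $\bar x$. If this segment has length at least $l$, the density is at most $n/l$. Otherwise, $x$ is within $l$ of the boundary of that ball, an event of probability at most $nl/\varsigma$. Choosing $l=\varepsilon^{a/2}$ and summing over the pairs of classes gives
$$P\{\rho(p(x),\xi)\le4\varepsilon\}=O(n\varepsilon^{a/2}/\varsigma).$$
For $\varepsilon=N^{-8/a}$ and large $N$, this is at most $N^{-2}$.

**Counting tied samples.** Let $[N]$ be good. Apply Lemma 6 with accuracy $\varepsilon/2$, and round all remaining parameters, including the $z_k$. Every network in the theorem is then within $\varepsilon$ of a member $\tilde p$ of a nonrandom family of size $\exp(O(n\log^{q+1}N))$.

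The tied samples lie in $\{\rho(\tilde p(x),\xi)\le2\varepsilon\}$, and this set has probability at most $N^{-2}$. A fixed set of this probability contains $s$ samples with probability at most $N^{-s}$. A union bound shows that, with probability $1-O(1/N)$, all these networks have $O(n\log^qN)$ tied samples. Since $n\le N^{1/3}$, Lemma 5 completes the proof. ∎

## B Derivation of the Lower Bound

To prove Theorem 4, we construct a distribution whose optimal centers fill a sphere. We then show that every minimizer is an accurate quadrature rule on this sphere, and finally verify (H1) and (H2).

Use the labels $y=\pm1$ and put $f=p_1-p_2$. The loss is $(\gamma-yf)_+$, and the slack is $|\gamma-yf|$. Since $p_c=\frac12+\sum_k\alpha_{ck}(d_k-\frac12)$, the possible functions are exactly
$$f=\sum_ka_k\big(d_k-\tfrac12\big),\qquad a_k=\alpha_{1k}-\alpha_{2k},\qquad\sum_k|a_k|\le2.$$

**The distribution.** Let $\vartheta$ be uniform on the unit sphere. Its moments give
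$$\psi(u):=\mathbb E\,e^{2\sqrt u\,\vartheta_1}=\sum_j\psi_ju^j,\qquad\psi_0=1,\quad\psi_1=\frac2n,\quad0<\psi_j\le\frac{(2/n)^j}{j!}.$$
The functions $1$, $e^{-u}$, and $ue^{-u}$ are linearly independent. Hence, for a small absolute constant $c_*>0$ and every $n$, there is a continuous $h:[0.3,0.7]\to[-1,1]$ with
$$\int h=0,\qquad\int e^{-u}h=\frac{3c_*}{2n},\qquad\int ue^{-u}h=c_*.$$
For $t=\|w\|^2$, define
$$F(t)=\int h(u)\,\mathbb E\,e^{-\|\sqrt u\vartheta-w\|^2}du=\int h(u)e^{-u-t}\psi(ut)\,du.$$
Expanding $\psi$ shows that
$$F(t)=\frac{2c_*}n\Big[e^{-t}\big(\tfrac34+t\big)+O(1/n)\Big].$$
The error bound is uniform on $t\ge0$ and also holds for two derivatives. For $n\ge n_0$, the function $F$ therefore has a unique, nondegenerate maximum $F_*>c_*/n$ at $t_*=\frac14+O(1/n)$. Moreover, $F\ge-F_*/2$ and $F(\infty)=0$.

Spreading weight $2$ uniformly over the sphere $S_*$ of radius $\sqrt{t_*}$ gives, with $u=\|x\|^2$,
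$$f_*(x)=2e^{-t_*-u}\psi(t_*u)-1=2e^{-1/4-u}-1+O(1/n),$$
where the error is measured in $C^1[0,1]$. Enlarging $n_0$, we obtain the following properties:

- $|f_*|<0.25$ for $u\in[0.3,0.7]$;
- $f_*=\gamma$ at some $u_*\in(0.17,0.19)$;
- $\partial_uf_*<-1.2$ on $[0.1,u_*]$.

Let $x=\sqrt u\,\vartheta$ with $u$ independent of $\vartheta$. On the *outer shell* $[0.3,0.7]$, give $u$ the density $|h|$ and the label $\operatorname{sign}h(u)$. Distribute the remaining mass uniformly on the *inner shell* $[0.1,u_*]$, with label $+1$. From now on $n$ is fixed, and constants may depend on it.

**Minimizers are nearly optimal for the population.** Temporarily allow the center $\infty$, with detection probability zero. The vectors $\pm2(e^{-\|x_i-w\|^2}-\frac12)_{i\le N}$ then form a compact set. For $K>N$, Carathéodory's theorem shows that its convex hull is exactly the set of attainable sample values. Thus minimizers exist, and their training loss is at most that of $f_*$.

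Each $f$, including $f_*$, is a constant in $[-1,1]$ plus a function of norm at most $2$ in the Gaussian reproducing kernel Hilbert space. The expected uniform deviation between the training loss and the population loss $\mathcal L$ is therefore $O(N^{-1/2})$ (Bartlett and Mendelson, 2002). With probability tending to one, every minimizer satisfies
$$N^{-1/3}\ge\mathcal L(f)-\mathcal L(f_*)\ge\Big[2F_*-\sum_ka_kF(\|w_k\|^2)\Big]+\mathbb E\big[(\gamma-f)_+\mathbf 1_{\rm inner}\big].\tag{10}$$
The second inequality uses $(\gamma-yf)_+\ge\gamma-yf$ on the outer shell, with equality for $f_*$. Both terms on the right are nonnegative.

**Minimizers are quadrature rules.** Let $m$ be the number of distinct components of a minimizer. We have
$$F_*+F\ge F_*/2,\qquad F_*-F(\|w\|^2)\ge c\min\{1,\operatorname{dist}(w,S_*)^2\}$$
for some $c>0$. By (10), the negative weights have total size $O(N^{-1/3})$, and the positive weights sum to $2-O(N^{-1/3})$. The Cauchy–Schwarz inequality also gives
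$$\sum_{a_k>0}a_k\min\{1,\operatorname{dist}(w_k,S_*)\}=O(N^{-1/6}).$$
Discard the negative weights, move the other centers to nearest points of $S_*$, and normalize. This produces a probability measure $\nu$ on the unit sphere, with at most $m$ atoms, such that
$$f_\nu(x)=2\int e^{-\|x-\sqrt{t_*}\vartheta'\|^2}d\nu(\vartheta')-1$$
is uniformly within $O(N^{-1/6})$ of $f$.

The function $f$ is $2$-Lipschitz, and the input density is bounded from below on the inner shell. The last term of (10) therefore forces $f\ge\gamma-O(N^{-a})$ on the sphere $\|x\|^2=u_*$, where $a=1/(3n+3)$. On this sphere, $f_\nu$ has mean exactly $\gamma$. Hence
$$\mathbb E\,|f_\nu(\sqrt{u_*}\vartheta)-\gamma|=O(N^{-a}).$$

For a spherical harmonic $Y$ of degree $j\ge1$, the Funk–Hecke formula (Atkinson and Han, 2012) states that $\mathbb E[e^{\chi\langle\vartheta,\vartheta'\rangle}Y(\vartheta)]=b_jY(\vartheta')$, where
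$$b_j=\Gamma(\tfrac n2)(2/\chi)^{n/2-1}I_{j+n/2-1}(\chi)\ge\frac{(\chi/2)^j\,\Gamma(n/2)}{\Gamma(j+n/2)}.$$
Take $\chi=2\sqrt{u_*t_*}$ and integrate $f_\nu-\gamma$ against $Y$. This gives
$$\Big|\int Y\,d\nu\Big|\le N^{-a}e^{O(j\log(j+1))}\|Y\|_\infty.\tag{11}$$

**Counting the atoms.** The polynomials of degree at most $l$ on the sphere form a space of dimension at least $l^{n-1}/(n-1)!$. If $m$ is smaller than this, some such polynomial $Q$ vanishes on all atoms and has $\mathbb EQ^2=1$.

Expand $Q^2=1+\sum_{j=1}^{2l}Y_j$ in spherical harmonics. The projection kernel of degree $j$ is bounded by the dimension of its range, so $\|Y_j\|_\infty\le(j+1)^n$. By (11),
$$0=\int Q^2d\nu\ge1-N^{-a}e^{O(l\log l)}.$$
This is false for $l=\lfloor c'\log N/\log\log N\rfloor$ with a small $c'>0$ and large $N$. The lower bound on $m$ follows.

**Verification of (H2).** By (11), $\nu$ converges weakly to the uniform measure, uniformly over all minimizers. Thus $f\to f_*$ uniformly on $\mathbb B$. The second derivatives are bounded, so the gradients converge on both shells as well.

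For large $N$, the slack exceeds $0.01$ on the outer shell. On the inner shell, $\partial_uf\le-1$ along each ray, and the density of $u$ is at most $15$. Therefore $P\{\rho\le\delta\}\le30\delta$ for $\delta<0.01$, and (H2) holds with $A=100$.

**Verification of stationarity and (H1).** Optimality over the convex hull above provides multipliers $\lambda_i\in[0,1]$, equal to $1$ if $y_if(x_i)<\gamma$ and to $0$ if $y_if(x_i)>\gamma$, such that
$$\sum_ka_k\hat G(w_k)=2\max_w|\hat G(w)|,\qquad\hat G(w)=\frac1N\sum_i\lambda_iy_i\big(e^{-\|x_i-w\|^2}-\tfrac12\big).\tag{12}$$
Since $f\to f_*$, all outer samples have $\lambda_i=1$, and all but $o(N)$ inner samples have $\lambda_i=0$. The law of large numbers in the kernel Hilbert space gives, in probability,
$$\sup_w|\hat G(w)-F(\|w\|^2)|\to0,\qquad\frac1N\sum_i\lambda_iy_i\to\int h=0.$$

Recall that $F\ge-F_*/2$ and $F(\infty)=0$. Hence (12) forces $\sum_k|a_k|=2$, and every nonzero $a_k$ is positive and belongs to a finite maximizer of $\hat G$. In particular, the minimum is attained by ordinary networks.

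Equality in $\sum_k|a_k|\le\sum_k\|\alpha_k\|_1\le2$ shows that every used component has $a_k>0$ and $\alpha_{1k}\ge0\ge\alpha_{2k}$. With the vector multipliers $\lambda_iy_i(e_1-e_2)$, conditions (S1)–(S3) therefore hold, and
$$\tau_1^+=\tau_2^-=\max_w\hat G(w)+\frac1{2N}\sum_i\lambda_iy_i\longrightarrow F_*>\frac{c_*}n.$$
This proves (H1) with $\tau=c_*/n$ and completes the proof of Theorem 4. ∎
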